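# Dimension-Free PAC Identification of a Top-Quantile Arm under Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a bandit arm whose mean is within $\epsilon$ of the best $\rho$ fraction of the arms. Without structure, this takes on the order of $1/(\rho\epsilon^2)$ pulls. We assume that the arms form a convex body in $\mathbb R^d$, that fractions are measured by a known log-concave distribution, and that rewards lie in $[0,1]$ with a concave mean. We show that $\mathrm{poly}(\log(1/\rho))/\epsilon^2$ pulls then suffice, up to logarithmic factors in the accuracy and the confidence. The bound has *no dependence on $d$*, and needs no Lipschitz or smoothness condition. Under the same assumptions, the regret against the quantile over $T$ pulls is $\mathrm{poly}(\log(1/\rho),\log T)\sqrt T$.

The powers of $\epsilon$ and $T$ are optimal, and dropping either concavity or log-concavity restores the factor $1/\rho$. We also prove that no reduction to a low-dimensional slice chosen in advance can give these results. Our bounds count pulls only, our polynomials have large degree, and the independence from $d$ rests on the recent proof of the Kannan–Lovász–Simonovits conjecture.

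## 1 Introduction

In a stochastic bandit, an experimenter learns about a set of *arms* by *pulling* them and observing random rewards. Often the arms are too numerous to try, as when an arm is a mixture of ingredients or a parameter vector. There are two standard remedies. One is to settle for an arm that beats most of the others. The other is to assume structure, such as concavity of the mean reward. The first is expensive if "most" is demanding, and the second is expensive if the arms have many coordinates. We show that the two together avoid both costs.

**Background.** Let $\mathcal A$ be a set of arms and $P$ a probability distribution on it. A pull of $x\in\mathcal A$ yields an independent reward in $[0,1]$ with unknown mean $f(x)$. Roy Chaudhuri and Kalyanakrishnan (2017) call $x$ *$[\epsilon,\rho]$-optimal* if
$$P\{x': f(x')>f(x)+\epsilon\}\le\rho .$$
Their problem Q-P asks for such an arm with probability at least $1-\delta$. They show that its sample complexity is of order $1/(\rho\epsilon^2)$, up to factors of $\log(1/\delta)$, however many arms there are. They close by asking in which domains it would pay to combine their approach with structural assumptions.

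**Problem statement.** We take up that question for concave rewards.

**Definition 1 (Q-C)** *An instance of* Q-C *consists of a convex body $\mathcal A\subset\mathbb R^d$, a distribution $P$ on $\mathcal A$ with a log-concave density, a concave mean reward $f:\mathcal A\to[0,1]$, and $\rho,\epsilon,\delta\in(0,1]$. The algorithm is given everything except $f$, and may pull any arm. It solves* Q-C *if, on every instance, it returns an $[\epsilon,\rho]$-optimal arm with probability at least $1-\delta$.*

The basic example is the uniform distribution on an arbitrary convex body. Throughout, we write
$$k=\ln(10/\rho),\qquad q=\sup\{s: P(f\ge s)\ge\rho\},\qquad K=\{x\in\mathcal A: f(x)\ge q\}.$$
The set $K$ is convex, $P(K)\ge\rho$, and $P(f>q)\le\rho$. Hence every arm with $f(x)\ge q-\epsilon$ is $[\epsilon,\rho]$-optimal. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

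**Contributions.**

1. We solve Q-C with $\mathrm{poly}(k)/\epsilon^2$ pulls, up to logarithmic factors that do not involve $d$ (Theorem 3.1). In Q-P, the quantity $1/\rho$ replaces the number of arms. In Q-C, the quantity $\log(1/\rho)$ replaces the dimension.
2. On the same instances we obtain regret $\mathrm{poly}(k,\log T)\sqrt T$ against $q$, again independently of $d$ (Theorem 3.2).
3. We show that $\Omega(k^2/\epsilon^2)$ pulls are necessary, and that neither assumption can be dropped (Theorem 3.3 and Proposition 3.4).
4. Our search stays in an adaptively chosen affine subspace of dimension $\mathrm{poly}(k)$. For $\epsilon\le\rho^{2/3}$, we show that a subspace chosen in advance may need dimension exponential in $k$, even for linear rewards (Theorem 3.5).

## 2 Related Work

The unstructured quantile problem has been refined by Aziz *et al.* (2018), Gong and Sellke (2023), and Zhao *et al.* (2023), and extended to regret by Roy Chaudhuri and Kalyanakrishnan (2018). The worst-case bounds in that setting are necessarily polynomial in $1/\rho$.

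Logarithmic dependence on $1/\rho$ is classical under stronger feedback. Chaudhuri, Freund, and Hsu (2009) obtain it with full information. With exact gradients, the centre-of-gravity method obtains it through the inequality of Grünbaum (1960). Pure adaptive search (Patel, Smith, and Zabinsky 1988) obtains it by assuming that one can sample from every superlevel set of $f$. We observe only one noisy number per pull.

Bandit convex optimisation competes with the maximum of $f$, and then $\Omega(d^2/\epsilon^2)$ pulls are necessary (Shamir 2013). The results of Fokkema *et al.* (2024) give roughly $d^3/\epsilon^2$ pulls. Bakhtiari *et al.* (2026) obtain the corresponding regret against an adversary, and a recent preprint (arXiv:2612.49284) lowers the exponent of $d$ below three. We use the algorithm of Fokkema *et al.* as a subroutine in low dimension.

Two other lines of work aim to reduce the dependence on $d$. Random embedding methods optimise over a subspace drawn in advance (Wang et al. 2016; Cartis, Massart, and Otemissov 2023). Theorem 3.5 limits what such a subspace can achieve. Gopi, Lee, and Liu (2022) sample from a known strongly log-concave density reweighted by an unknown Lipschitz convex potential. Their number of evaluations is governed by the Lipschitz and convexity constants rather than by $d$. We assume no such constants.

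Our algorithm reweights a distribution by weak Gaussian observations. This is the stochastic localisation of Eldan (2013), in the form described by El Alaoui and Montanari (2022). Keeping the better of two random perturbations is the idea behind evolution strategies (Rechenberg 1973). Our contribution is a way to steer localisation by such comparisons, at a rate that depends on neither $d$ nor $\epsilon$.

## 3 Worst-Case Bounds for Q-C

We begin with the upper bounds. Their proofs occupy Section 4.

**Theorem 3.1** *There is an algorithm $\mathcal C_1$ that solves* Q-C *and, in every dimension, makes at most*
$$\frac{k^{26}}{\epsilon^2}\,\mathrm{polylog}\Big(\frac k\epsilon\Big)\ln\frac2\delta+\frac{C}{\epsilon^2}\ln^2\frac2\delta$$
*pulls.*

**Theorem 3.2** *There is an algorithm $\mathcal C_2$ which, for $\mathcal A,P,f,\rho$ as in Definition 1 and a known horizon $T$, pulls arms $x_1,\dots,x_T$ such that*
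$$\mathbb E\sum_{i=1}^T\big(q-f(x_i)\big)_+\le k^{13}\sqrt T\,\mathrm{polylog}(kT).$$

The next two statements follow from standard arguments.

**Theorem 3.3** *For $\rho\le1/5$, $\epsilon\le1/16$ and $\delta\le1/10$, every algorithm that solves* Q-C *makes at least $ck^2/\epsilon^2$ pulls in expectation on some instance.*

**Proof** Let $d$ be the largest integer with $4^{-d}>\rho$, so that $d\ge k/6$. Let $P$ be uniform on $[-1,1]^d$. For $s\in\{\pm1\}^d$, take Bernoulli rewards with mean $f_s(x)=\frac12+\frac{4\epsilon}d\langle s,x\rangle$.

The arms with $s_ix_i>1/2$ for all $i$ have mass $4^{-d}$ and mean above $\frac12+2\epsilon$. So an $[\epsilon,\rho]$-optimal arm has $\langle s,x\rangle\ge d/4$, and the output $\hat x$ satisfies $\mathbb E\langle s,\hat x\rangle\ge d/8$.

Suppose the expected number of pulls is always at most $T$. The transcripts for two sign vectors that differ in one place have Kullback–Leibler divergence at most $CT\epsilon^2/d^2$. For uniformly random $s$, Pinsker's inequality gives $\mathbb E s_i\hat x_i\le C\epsilon\sqrt T/d$ for each $i$. Summing over $i$ gives $d/8\le C\epsilon\sqrt T$. ∎

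A regret bound $R$ yields a PAC algorithm with $\epsilon=10R/T$ and $\delta=1/10$, by averaging the pulled arms. Hence the power of $T$ in Theorem 3.2 is also optimal.

**Proposition 3.4** *In the same range of parameters, $c/(\rho\epsilon^2)$ pulls are necessary if either the concavity of $f$ or the log-concavity of $P$ is dropped.*

**Proof** Let $n$ be the largest integer with $1/n>\rho$. Consider $n$ Bernoulli arms, one with mean $\frac12+4\epsilon$ and the rest with mean $\frac12$. Finding the best of them takes $cn/\epsilon^2$ pulls (Auer et al. 2002; Mannor and Tsitsiklis 2004).

Without concavity, encode these arms as $n$ equal subintervals of $[0,1]$, with $P$ uniform. Without log-concavity, place them at the vertices of a simplex, let $P$ be uniform on the vertices, and extend $f$ linearly. A pull of a mixture is then simulated by one pull of a random vertex, and an $[\epsilon,\rho]$-optimal mixture puts weight at least $3/4$ on the best vertex. In both cases a correct output reveals the best arm. ∎

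For Q-P, it suffices to draw a small random set of arms and optimise over it. The analogue for Q-C would be to draw a low-dimensional slice of $\mathcal A$. This fails, however well the distribution of the slice is tailored to $\mathcal A$.

**Theorem 3.5** *For every sufficiently small $\rho$ there is a convex body $\mathcal A$, with $P$ uniform, that has the following property. Let $\epsilon\le\rho^{2/3}$, and let $E$ be any random affine subspace of dimension at most $c\rho^{-1/3}/\ln(1/\rho)$. Then there is an affine $f:\mathcal A\to[0,1]$ for which $E$ contains an $[\epsilon,\rho]$-optimal arm with probability at most $1/4$.*

**Proof** Let $n=\lfloor c'\rho^{-1/3}\rfloor$ for a small constant $c'$. Inscribe a regular $2n$-gon in the unit circle. Call its odd vertices $p_1,\dots,p_n$, and let $Q$ be the set of its even vertices. For $I\subseteq[n]$, put
$$B_I=\mathrm{conv}\big(Q\cup\{p_j:j\in I\}\big),\qquad \mathcal A=\prod_{I\subseteq[n]}B_I .$$
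Write $x_I\in\mathbb R^2$ for the $I$-th component of $x$. For each pair $(I,j)$ with $j\in I$, let $f_{I,j}(x)=(1+\langle p_j,x_I\rangle)/2$.

Put $h=1-\cos(\pi/n)\ge2/n^2$. If $j\notin I$, then $\langle p_j,x_I\rangle\le1-h$ on $\mathcal A$. If $j\in I$, then $\langle p_j,x_I\rangle>1-h/4$ has probability at least $h\sin(\pi/n)/(16\pi)$. For small $c'$ this exceeds $\rho$, and also $\epsilon\le h/8$. So an $[\epsilon,\rho]$-optimal arm for $f_{I,j}$ satisfies $\langle p_j,x_I\rangle\ge1-h/2$.

Fix a subspace $E$ of dimension $D$ that meets $\mathcal A$, and define
$$J(I)=\{j:\langle p_j,x_I\rangle\ge1-h/2\text{ for some }x\in E\cap\mathcal A\}.$$
The maps $x\mapsto x_I$ on $E\cap\mathcal A$, with the supremum norm, lie in the unit ball of a space of dimension at most $2D+2$. By the volumetric covering bound, they fall into at most $(1+10/h)^{2D+2}$ classes of diameter less than $h/2$. Under the assumed bound on $D$, there are at most $2^{n/20}$ classes.

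If $I$ and $I'$ are in the same class and $j\in J(I)$, then $\langle p_j,x_{I'}\rangle>1-h$ for some $x\in\mathcal A$, so $j\in I'$. Thus a class that contains some $I$ with $|J(I)|\ge n/10$ has at most $2^{9n/10}$ members. There are $n2^{n-1}$ pairs $(I,j)$. The fraction of them with $j\in J(I)$ is therefore at most
$$\frac{2^n\,n/10+2^{19n/20}\,n}{n2^{n-1}}\le\frac14$$
for large $n$. Averaging over $E$ completes the proof. ∎

## 4 Fully Sequential Algorithms for Q-C

Our search maintains a log-concave distribution $\nu$, initially $P$. In each round it maximises $f$ over two random translates of a low-dimensional simplex, and uses only the identity of the winner to reweight $\nu$. We show that each round either has a noticeable chance of finding a good arm, or tends to increase $\nu(K)$. Since $\nu(K)$ starts at $\rho$ or more and cannot exceed 1, a good arm is soon found.

### 4.1 Preliminaries

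A distribution is *isotropic* if it has mean zero and identity covariance. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. We rely on three results.

**Fact 1** (Bizeul, Klartag, and Lehec 2026, Theorem 1.1). *There is a universal $C_0\ge1$ such that every isotropic log-concave $\nu$ satisfies $\mathrm{Var}_\nu(g)\le C_0\,\mathbb E_\nu|\nabla g|^2$ for all locally Lipschitz $g$.*

This Poincaré inequality was conjectured by Kannan, Lovász, and Simonovits (1995). See also Balasubramanian and Kasiviswanathan (2026).

**Fact 2** (Liu 2020, Theorem 1.1(3)). *Let $\nu$ have a positive $C^1$ density and Poincaré constant $C_P$. For every probability measure $g\nu$ and every $p\ge1$, the quadratic Wasserstein distance satisfies $W_2^2(g\nu,\nu)\le2C_P\,p^2(\mathrm{Var}_\nu g)^{1/p}$.*

**Fact 3** (Fokkema et al. 2024, Theorem 2). *For rewards in $[0,1]$ with a concave mean on a convex body in $\mathbb R^m$, there is an algorithm whose regret over $n$ pulls is at most $m^2\sqrt n\,\mathrm{polylog}(n,m,1/\eta_0)$ with probability at least $1-\eta_0$.*

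We also use Gaussian isoperimetry, Hermite expansions and the Brascamp–Lieb inequality (Bakry, Gentil, and Ledoux 2014), and symmetrisation and contraction (Ledoux and Talagrand 1991). Finally, a real log-concave variable $Z$ satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$ (Borell 1974).

**Posterior means.** Let $\nu$ be isotropic and log-concave on $\mathcal A$. Let $X\sim\nu$, and let $G$ be an independent standard Gaussian vector. Define
$$a(y)=\mathbb E[X\mid X+G=y],\qquad\Sigma(y)=\mathrm{Cov}(X\mid X+G=y),\qquad\Lambda=\big(\mathbb E\,\Sigma(X+G)\big)^{-1}.$$
Then $a(y)$ lies in the interior of $\mathcal A$, and $\nabla a=\Sigma$. The Brascamp–Lieb inequality gives $0\preceq\Sigma\preceq I$, so $a$ is 1-Lipschitz.

Poincaré constants are subadditive under convolution. So for a unit vector $u$,
$$1=\langle\Lambda^{-1}u,u\rangle+\mathrm{Var}\langle u,a(X+G)\rangle\le\langle\Lambda^{-1}u,u\rangle+(C_0+1)\,\mathbb E|\Sigma(X+G)u|^2 .$$
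Since $\Sigma^2\preceq\Sigma$, it follows that
$$\|\Lambda\|\le C_0+2.\tag{1}$$

**Parameters.** Put $r=\frac1{32}(1+4C_0)^{-1/2}$, $W=\sqrt{2eC_0}\,k$ and $L=(C_0+2)W$. The remaining parameters depend only on $k$.

| Parameter | Value | Order |
|---|---|---|
| $\tau$ | $r/(200L^2)$ | $k^{-2}$ |
| $\eta$ | $r\tau/2300$ | $k^{-2}$ |
| $m$ | $\lceil W^2/r^2\rceil\lceil\log_2(1/\eta)\rceil$ | $k^2\log k$ |
| $M$ | $\lceil16L^2/(r^2\eta)\rceil$ | $k^4$ |
| $\gamma$ | $r\sqrt\eta/(3W)$ | $k^{-2}$ |
| $t$ | $\tau/\sqrt M$ | $k^{-4}$ |
| $\kappa$ | $\gamma t/4$ | $k^{-6}$ |
| $\xi$ | $c_1/k$ | $k^{-1}$ |
| $\sigma$ | $c_2/k^4$ | $k^{-4}$ |
| $\beta$ | $r\xi\sigma/20$ | $k^{-5}$ |
| $N$ | $\lceil k/\beta\rceil$ | $k^6$ |

Here $c_1$ is a sufficiently small universal constant, and $c_2$ is sufficiently small given $c_1$.

**Optimising over a simplex.** Let $S$ be the convex hull of $m+1$ interior points of $\mathcal A$, and let $F=\max_Sf$. Parametrise $S$ by the standard $m$-dimensional simplex and run the algorithm of Fact 3. Average the pulled arms, and pull the average repeatedly to obtain a lower confidence bound on its mean. By concavity and Hoeffding's inequality, this gives a routine $\mathrm{OPT}(S,\alpha)$ that makes
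$$n(\alpha)=m^4\alpha^{-2}\,\mathrm{polylog}\big(m/(\alpha\eta_0)\big)$$
pulls, all in $S$, and returns a pair $(x,\ell)$. With probability at least $1-\eta_0$ the call is *correct*, meaning that
$$F-\alpha\le\ell\le f(x)\le F$$
and that the pulled arms have average mean at least $F-\alpha$.

Given $\epsilon$ and a benchmark $\theta$, the routine $\mathrm{EVAL}(S)$ calls $\mathrm{OPT}(S,\alpha)$ for $\alpha=1,\frac12,\frac14,\dots$. It returns the first pair $(x,\ell)$ for which
$$\alpha\le\kappa\max\{\epsilon,\theta-\ell\}.$$
Every call has $\alpha>\kappa\epsilon/2$. We always take $\eta_0$ small enough that all the calls within one EVAL are correct with probability at least $1-\eta$. If they are correct and $\theta\le q$, then
$$q-F\ \le\ q-\ell\ \le\ \max\Big\{\epsilon,\frac{q-F}{1-\kappa}\Big\}.\tag{2}$$
Indeed, $q-\ell>\epsilon$ implies $q-\ell\le q-F+\kappa(q-\ell)$.

### 4.2 The Search Procedure

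> **Algorithm 1:** SEARCH$(\epsilon,\theta)$
>
> Set $\nu=P$. Repeat the following $N$ times, with all draws independent.
>
> 1. Choose affine coordinates in which $\nu$ is isotropic. Define $a$ and $\Lambda$ from $\nu$.
> 2. Draw $X_1,\dots,X_m\sim\nu$. Let $\Delta=\mathrm{conv}\{0,X_1,\dots,X_m\}$, and write $S(V)=\frac12(\gamma V+\Delta)$.
> 3. For $i\le M$, draw $U_i\sim\nu$ and standard Gaussians $G_i^+,G_i^-$. Let $V^\pm=\frac1M\sum_ia(U_i+G_i^\pm)$.
> 4. Compute $(x^\pm,\ell^\pm)=\mathrm{EVAL}(S(V^\pm))$.
> 5. Let $s=\mathrm{sign}(\ell^+-\ell^-)$, breaking ties by a fair coin. Let $\Gamma=\frac{s}{\sqrt{2M}}\sum_i(G_i^+-G_i^-)$.
> 6. Draw $X\sim\nu$ and a standard Gaussian $G'$. Let $Y=\sigma\Lambda X+\xi\Gamma+\sqrt{1-\xi^2}\,G'$.
> 7. Multiply the density of $\nu$ at $x$ by $\exp(-|Y-\sigma\Lambda x|^2/2)$, and normalise.
>
> Return the pair $(x,\ell)$ from step 4 that has the largest $\ell$ over all rounds.

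Step 7 preserves log-concavity and the support. By convexity, the simplices $S(V^\pm)$ almost surely lie in the interior of $\mathcal A$.

The design has three motivations. A Gaussian perturbation of fixed size can leave $\mathcal A$ when $d$ is large, so we pass it through the map $a$. The set $K$ may be very thin in a few unknown directions, and maximising over $\Delta$ compensates for this. Finally, a reweighting of strength $\sigma$ gains to first order in $\sigma$ and loses only to second order, so we make it far weaker than the perturbations being compared.

Call a round a *hit* if $\max\{\ell^+,\ell^-\}\ge q-\epsilon$.

### 4.3 Analysis of One Round

Condition on the past, and work in the coordinates of step 1. Throughout this subsection, assume that
$$\nu(K)\ge e^{-k}\qquad\text{and}\qquad\theta\le q .$$
Let $\nu_K$ be $\nu$ conditioned on $K$. Let $w\in K$ be its mean, and let $v=\Lambda w$.

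**Lemma 4.1** *There is a coupling of $X\sim\nu$ and $X'\sim\nu_K$ with $\mathbb E|X-X'|^2\le W^2$. In particular, $|w|\le W$ and $|v|\le L$.*

**Proof** Convolve both measures with $\mathcal N(0,\lambda I)$. Their density ratio remains at most $e^k$, so its variance is at most $e^k$. The smoothed $\nu$ has Poincaré constant at most $C_0+\lambda$. Apply Fact 2 with $p=k$, and let $\lambda\to0$. The bound on $v$ follows from (1). ∎

The next lemma shows that $\Delta$ makes $K$ wide in every direction at once, although $m$ does not depend on $d$.

**Lemma 4.2** *With probability at least $1-\eta$, we have $K-\Delta\supseteq w+3rB$.*

**Proof** For the analysis only, attach to each $X_j$ a partner $X_j'\in K$ using Lemma 4.1. The vectors $R_j=X_j'-X_j-w$ are independent copies of a centred vector $R$ with $\mathbb E|R|^2\le W^2$. They belong to the convex set $K-\Delta-w$. This set also contains $K-w$, because $0\in\Delta$.

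Let $u$ be a unit vector. Fact 1 applied to $\langle u,x\rangle^2$ gives $\mathbb E\langle u,X\rangle^4\le1+4C_0$. By Hölder's inequality, $\mathbb E|\langle u,X\rangle|\ge32r$. Since $X=(X'-w)-R$ and both terms are centred,
$$\mathbb E\langle u,X'-w\rangle_++\mathbb E\langle u,R\rangle_+\ge16r.\tag{3}$$

Split the indices into $\lceil\log_2(1/\eta)\rceil$ blocks of size $n=\lceil W^2/r^2\rceil$. For each block, symmetrisation and contraction give
$$\mathbb E\sup_{|u|\le1}\Big(\mathbb E\langle u,R\rangle_+-\frac1n\sum_j\langle u,R_j\rangle_+\Big)\le\frac{2W}{\sqrt n}\le2r .$$
The supremum is nonnegative, so it is at most $4r$ with probability at least $1/2$. With probability at least $1-\eta$, this happens in some block.

On that event, consider any unit vector $u$. If the first term of (3) is at least $8r$, then some $z\in K-w$ has $\langle u,z\rangle\ge8r$. Otherwise the second term is at least $8r$, and some $j$ has $\langle u,R_j\rangle\ge4r$. So the support function of $K-\Delta-w$ is at least $4r$ on the unit sphere, and this convex set contains $3rB$. ∎

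For $V$ in the interior of $\mathcal A$, define the *deficit* $D(V)=q-\max_{S(V)}f$. Moving $V$ roughly along $w$ shrinks a positive deficit by a fixed factor, however small the deficit is.

**Lemma 4.3** *Suppose that $K-\Delta\supseteq w+3rB$ and $\mathrm{dist}(V,K)\le W/\sqrt\eta$. Let $|z|\le r$. Then each of the following holds whenever its argument lies in the interior of $\mathcal A$:*
$$D\big(V+t(w+z)\big)\le(1-2\kappa)D(V),\qquad D\big(V-t(w+z)\big)\ge(1+2\kappa)D(V).$$

**Proof** On the convex set $2\mathcal A-\Delta$, define
$$\varphi(x)=\sup\Big\{f\Big(\frac{x+y}2\Big):y\in\Delta,\ \frac{x+y}2\in\mathcal A\Big\}.$$
This function is concave, it is at least $q$ on $2K-\Delta$, and $D(V)=q-\varphi(\gamma V)$.

Choose $x_K\in K$ with $|V-x_K|\le2W/\sqrt\eta$, and put $y_K=(1-\gamma)w+\gamma x_K\in K$. Then
$$|\gamma V+w-y_K|=\gamma|V-x_K+w|\le r.$$
Let $u=2(w+z)$. It follows that
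$$\gamma V+u\in y_K+(w+3rB)\subseteq2K-\Delta,$$
so $\varphi(\gamma V+u)\ge q$. Concavity along the line through $\gamma V$ in direction $u$ gives
$$\varphi(\gamma V+2\kappa u)\ge(1-2\kappa)\varphi(\gamma V)+2\kappa q,\qquad(1+2\kappa)\varphi(\gamma V)\ge\varphi(\gamma V-2\kappa u)+2\kappa q .$$
Since $2\kappa u=\gamma t(w+z)$, these are the two claims. ∎

We can now show that a single comparison carries a constant bias towards $K$.

**Lemma 4.4** *If the round is a hit with probability at most $\eta$, then $\langle v,\mathbb E\Gamma\rangle\ge r/10$.*

**Proof** Let $\omega$ denote all the $X_j$ and $U_i$. Let $\mathbf G\in\mathbb R^{2Md}$ collect the $G_i^+$ and $G_i^-$, and regard $V^\pm$ as functions of $\mathbf G$. Since $a$ is 1-Lipschitz, these functions are $M^{-1/2}$-Lipschitz. Let $\mathbf v\in\mathbb R^{2Md}$ equal $v$ in each "$+$" block and $-v$ in each "$-$" block. Consider four conditions:

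- (i) $K-\Delta\supseteq w+3rB$;
- (ii) $\mathrm{dist}(V^\pm(\mathbf G),K)\le W/\sqrt\eta$ for both signs;
- (iii) $|V^\pm(\mathbf G+t\mathbf v)-V^\pm(\mathbf G)\mp tw|\le tr/2$ for both signs;
- (iv) $D(V^+(\mathbf G))>(1-\kappa)\epsilon$.

*Step 1: the conditions fail with total probability at most $7\eta$.* Lemma 4.2 handles (i).

The function $\mathrm{dist}(\cdot,K)^2$ is convex, and $V^\pm$ is an average of conditional means of draws from $\nu$. Jensen's inequality and Lemma 4.1 give $\mathbb E\,\mathrm{dist}(V^\pm,K)^2\le W^2$. So (ii) fails with probability at most $2\eta$.

For (iii), the vector $\pm\big(V^\pm(\mathbf G+t\mathbf v)-V^\pm(\mathbf G)\big)/t$ is the average of the $M$ independent vectors
$$\int_0^1\Sigma(U_i+G_i^\pm\pm\lambda tv)\,v\,d\lambda ,$$
each of norm at most $L$. Shifting a standard Gaussian by $\lambda tv$ changes its law by at most $tL/2$ in total variation. Hence the mean of each vector is within $tL^2\le r/4$ of $\Lambda^{-1}v=w$. By Chebyshev's inequality, the average is more than $r/4$ from its mean with probability at most $16L^2/(r^2M)\le\eta$. So (iii) fails with probability at most $2\eta$.

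If (iv) fails and (2) holds for $S(V^+)$, then the round is a hit. So (iv) fails with probability at most $2\eta$.

*Step 2: a shift decides the comparison.* For fixed $\omega$, let $E_\omega$ be the set of $\mathbf G$ that satisfy (i)–(iv) and $D(V^+)\le D(V^-)$. Take $\mathbf G\in E_\omega$, write $D_0=D(V^+(\mathbf G))$, and let $|\mathbf H|\le r\tau/2$.

Suppose the round is run with $\mathbf G+\mathbf H+t\mathbf v$ in place of $\mathbf G$. By (iii) and the Lipschitz bound, $V^\pm$ moves by $\pm t(w+z^\pm)$ for some $|z^\pm|\le r$. By Lemma 4.3, the new "$+$" deficit is at most $(1-2\kappa)D_0$, and the new "$-$" deficit is at least $(1+2\kappa)D_0$. If (2) holds for both simplices, then
$$q-\ell^+\le\max\{\epsilon,D_0\}<(1+2\kappa)D_0\le q-\ell^- .$$
The strict inequality uses (iv) and $(1+2\kappa)(1-\kappa)\ge1$. So this run has $s=+1$ with probability at least $1-2\eta$.

*Step 3: isoperimetry.* Let $\eta_\omega$ be the conditional probability, given $\omega$, that one of (i)–(iv) fails. The two signs are exchangeable, so $E_\omega$ has Gaussian measure at least $\frac12-\eta_\omega$. We claim that its $(r\tau/2)$-neighbourhood has measure at least
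$$\tfrac12+r\tau/10-3\eta_\omega .$$
For $\eta_\omega\le1/4$, this follows from Gaussian isoperimetry, since the standard normal density exceeds $1/5$ on $[-1,1]$. For $\eta_\omega>1/4$, the bound is negative.

Let $\pi(\mathbf g)$ be the probability that $s=+1$ when $\mathbf G$ is set to $\mathbf g$. Averaging over $\omega$ and using Steps 1 and 2,
$$\mathbb E\,\pi(\mathbf G+t\mathbf v)\ge\tfrac12+r\tau/10-23\eta.\tag{4}$$

*Step 4: linearisation.* Put $y=t^2|\mathbf v|^2\le2\tau^2L^2\le1$. The left side of (4) equals $\mathbb E[\pi(\mathbf G)e^{t\langle\mathbf v,\mathbf G\rangle-y/2}]$. The exponential differs from $1+t\langle\mathbf v,\mathbf G\rangle$ by $(e^y-1-y)^{1/2}\le y$ in root mean square. By symmetry, $\mathbb E\pi(\mathbf G)=1/2$. Also,
$$t\,\mathbb E[\pi(\mathbf G)\langle\mathbf v,\mathbf G\rangle]=\frac t2\,\mathbb E[s\langle\mathbf v,\mathbf G\rangle]=\frac\tau{\sqrt2}\langle v,\mathbb E\Gamma\rangle .$$
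Therefore (4) gives
$$\langle v,\mathbb E\Gamma\rangle\ge\sqrt2\Big(\frac r{10}-\frac{23\eta}\tau-2\tau L^2\Big)=\sqrt2\cdot\frac{8r}{100}\ge\frac r{10}.\qquad∎$$

It remains to turn this bias into growth of $\nu(K)$. Let $\nu'$ be the distribution after step 7, and put $Z=\nu'(K)/\nu(K)$.

**Lemma 4.5** *We have $\Pr(Z<1/2)\le1/(10N)$ and*
$$\mathbb E\big[Z^{-1}\mathbf 1\{Z\ge1/2\text{ and no hit}\}\big]\le1-\beta .$$

**Proof** The ratio $Z$ is a function of $Y$. We compare the true law of $Y$ with two reference laws. Under $\mathbb E_0$, let $Y=\sigma\Lambda X+G$, where $X\sim\nu$ and $G$ is an independent standard Gaussian. Under $\mathbb E_K$, take $X\sim\nu_K$ instead. By Bayes' rule, $Z$ is the likelihood ratio of the second law of $Y$ to the first.

Put $h=\sigma L$. By Lemma 4.1, (1) and joint convexity, the Kullback–Leibler divergence between the two laws is at most $h^2$. This divergence dominates the squared Hellinger distance, so
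$$\mathbb E_0(\sqrt Z-1)^2\le h^2.\tag{5}$$
Let $\zeta=Z^{-1}\mathbf 1\{Z\ge1/2\}-1$. Checking the cases $Z\ge1/2$ and $Z<1/2$ gives
$$|\zeta|\le4|\sqrt Z-1|,\qquad|\zeta+Z-1|\le24(\sqrt Z-1)^2.\tag{6}$$

The vector $\Gamma$ equals a standard Gaussian up to sign. Its density with respect to the Gaussian measure therefore lies in $[0,2]$, and so is within 1 of the constant function 1. Let $b=\mathbb E\Gamma$, and expand this density in Hermite polynomials. We find that $|b|\le1$, and that the noise $\xi\Gamma+\sqrt{1-\xi^2}G'$ has density
$$1+\xi\langle b,g\rangle+\psi(g)\in[0,2],\qquad\text{where }\ \mathbb E_0\psi(G)^2\le\xi^4.\tag{7}$$
This noise is independent of the draw $X$ in step 6.

Since the density is at most 2, (5) gives $\Pr(Z<1/2)\le24h^2$. We have $Nh^2\le Cc_2/c_1$, so the first claim holds for small $c_2$. Similarly, $\mathbb E|\zeta|\le8h$.

Suppose first that a hit has probability more than $\eta$. Then the expectation in the second claim is at most $1-\eta+8h$. This is at most $1-\beta$ for small $c_2$.

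Otherwise Lemma 4.4 applies, and it suffices to show that $\mathbb E\zeta\le-\beta$. By (7),
$$\mathbb E\zeta=\mathbb E_0\zeta+\xi\,\mathbb E_0[\langle b,G\rangle\zeta]+\mathbb E_0[\psi(G)\zeta].$$
By (5), (6) and $\mathbb E_0Z=1$, the first term is at most $24h^2$ and the last is at most $4\xi^2h$.

For the middle term, write $G=Y-\sigma\Lambda X$. By Cauchy–Schwarz, $|\mathbb E_0[\langle b,\sigma\Lambda X\rangle\zeta]|\le4h^2$. By (6),
$$\mathbb E_0[\langle b,Y\rangle\zeta]\le-\mathbb E_0[\langle b,Y\rangle(Z-1)]+24\,\mathbb E_0\big[|\langle b,Y\rangle|(\sqrt Z-1)^2\big].$$
The first expectation on the right equals
$$\mathbb E_K\langle b,Y\rangle-\mathbb E_0\langle b,Y\rangle=\sigma\langle b,\Lambda w\rangle\ge\sigma r/10 .$$
By Hölder's inequality, (5), and $(\sqrt Z-1)^2\le Z+1$, the second is at most
$$h^{3/2}\big(\mathbb E_K\langle b,Y\rangle^4+\mathbb E_0\langle b,Y\rangle^4\big)^{1/4}.$$
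Under both reference laws, $\langle b,Y\rangle$ is log-concave. By (1) and Lemma 4.1, its second moment is at most $1+C\sigma^2k^2\le C$. So both fourth moments are at most $C$.

Collecting terms and using $h\le C\sigma k$,
$$\mathbb E\zeta\le-\xi\sigma\Big(\frac r{10}-C\frac{\sigma k^2}\xi-C\xi k-C\sqrt{\sigma k^3}\Big).$$
The three error terms are at most $Cc_2/c_1$, $Cc_1$ and $C\sqrt{c_2}$. Choosing $c_1$ and then $c_2$ small makes their sum at most $r/20$. ∎

### 4.4 Algorithm $\mathcal C_1$

**Proposition 4.6** *If $\theta\le q$, then with probability at least $7/10$,* SEARCH$(\epsilon,\theta)$ *returns a pair with $\ell\ge q-\epsilon$.*

**Proof** Let $p_n$ be the value of $\nu(K)$ after $n$ rounds. Call round $n$ *ordinary* if $p_{n-1}\ge\rho/10$, $p_n\ge p_{n-1}/2$, and the round is not a hit. Let $\Phi_n=1/p_n$ if rounds $1,\dots,n$ are all ordinary, and let $\Phi_n=0$ otherwise. Then $\Phi_0\le1/\rho$. Since $\rho/10=e^{-k}$, Lemma 4.5 gives
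$$\mathbb E[\Phi_n\mid\text{past}]\le(1-\beta)\Phi_{n-1}.$$

Suppose there is no hit, and consider the first round that is not ordinary, if there is one. One of three events must occur.

- All rounds are ordinary, so $\Phi_N\ge1$. This has probability at most $e^{-\beta N}/\rho\le1/10$.
- Some $\Phi_n$ exceeds $10/\rho$. This has probability at most $1/10$, by the maximal inequality for nonnegative supermartingales.
- Some round starts with $p_{n-1}\ge\rho/10$ and has $Z<1/2$. This has probability at most $1/10$, by Lemma 4.5 and a union bound. ∎

The algorithm $\mathcal C_1$ runs SEARCH$(\epsilon/2,0)$ independently $\lceil\log_2(2/\delta)\rceil$ times. It then applies Median Elimination (Even-Dar, Mannor, and Mansour 2002) to the returned arms, with tolerance $\epsilon/2$ and mistake probability $\delta/2$. On $n$ arms, that routine makes at most $Cn\epsilon^{-2}\ln(2/\delta)$ pulls.

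**Proof of Theorem 3.1** Choose $\eta_0$, inverse polynomial in $k/\epsilon$, so that all calls to OPT in one run are correct with probability at least $9/10$. Since $q\ge0$, Proposition 4.6 shows that each run returns an arm with mean at least $q-\epsilon/2$ with probability at least $3/5$. Some run does so except with probability $\delta/2$. Hence the final arm has mean at least $q-\epsilon$ except with probability $\delta$.

A run calls EVAL $2N$ times. Up to a factor $\mathrm{polylog}(k/\epsilon)$, its number of pulls is at most
$$\frac{Nm^4}{\kappa^2\epsilon^2}\le\frac{Ck^{26}\ln^4k}{\epsilon^2}.$$
Adding the cost of Median Elimination gives the bound. ∎

All the arms pulled in one run lie in the affine hull of $2N(m+1)=O(k^8\log k)$ points, whatever the value of $\epsilon$. Together with Theorem 3.5, this gives an exponential separation between subspaces chosen adaptively and subspaces chosen in advance.

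### 4.5 Algorithm $\mathcal C_2$

To control regret, we must avoid evaluating poor simplices precisely. The benchmark $\theta$ serves this purpose.

If $T<4k^{26}$, then Theorem 3.2 is trivial. Otherwise let $J=\lfloor\log_2(\sqrt T/k^{13})\rfloor$, $\epsilon_j=2^{-j}$ and $\theta_0=0$, and hold an arbitrary arm. In epoch $j=1,\dots,J$, the algorithm $\mathcal C_2$ runs SEARCH$(\epsilon_j,\theta_{j-1})$ independently $\lceil2\log_2T\rceil$ times. It lets $\theta_j$ be the largest of $\theta_{j-1}$ and the returned values $\ell$, and holds the corresponding arm. After epoch $J$ it pulls only the held arm. It halts after $T$ pulls.

**Proof of Theorem 3.2** Each term of the regret is nonnegative, so we may analyse all epochs as if they were completed. Choose $\eta_0$, inverse polynomial in $kT$, so that all calls to OPT are correct except with probability $1/T$.

We claim that $\theta_j\ge q-\epsilon_j$ for all $j$, except with probability $1/T$. This holds for $j=0$. If $\theta_{j-1}>q$, it holds for $j$ automatically. If $\theta_{j-1}\le q$, it fails for $j$ with probability at most $T^{-2}$, by Proposition 4.6. The exceptional events contribute at most 2 to the expected regret, and we now exclude them.

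Consider a call $\mathrm{OPT}(S,\alpha)$ in epoch $j$, and let $F=\max_Sf$. If $\alpha<1$, then the preceding call did not stop EVAL. Its value satisfied $\ell\le F$, so
$$2\alpha>\kappa\max\{\epsilon_j,\theta_{j-1}-F\}.$$
Hence
$$q-F\le2\epsilon_j+\theta_{j-1}-F\le6\alpha/\kappa .$$
The bound $q-F\le6\alpha/\kappa$ is trivial for $\alpha=1$. The call therefore incurs regret at most $n(\alpha)\big((q-F)_++\alpha\big)\le7\alpha\,n(\alpha)/\kappa$. Since $\alpha>\kappa\epsilon_j/2$, this is at most $m^4\kappa^{-2}\epsilon_j^{-1}\,\mathrm{polylog}(kT)$.

Each epoch makes at most $N\,\mathrm{polylog}(kT)$ calls. The arm held at the end has mean at least $\theta_J\ge q-\epsilon_J$. The total regret is thus at most
$$\frac{k^{26}}{\epsilon_J}\,\mathrm{polylog}(kT)+T\epsilon_J\le k^{13}\sqrt T\,\mathrm{polylog}(kT).\qquad∎$$

## 5 Conclusion

For concave rewards and a known log-concave distribution over the arms, the worst-case cost of reaching the top $\rho$ fraction is polynomial in $\log(1/\rho)$ and independent of the dimension. The dependence on the tolerance and on the horizon is optimal up to logarithms. Concavity alone costs a polynomial in $d$, and a quantile objective alone costs $1/\rho$. This is therefore a domain of the kind that Roy Chaudhuri and Kalyanakrishnan (2017) asked for, in which the two approaches reinforce each other.

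Our algorithms are not practical as they stand. The exponent 26, which we have not optimised, is far from the exponent 2 in the lower bound. The bound improves on $1/\rho$ only for extremely small $\rho$. The computation between pulls involves integrals over $\mathbb R^d$, and we make no claim about its cost. It remains open to determine the true exponent, and to decide whether dimension-free $\sqrt T$ regret is possible against an adversary.
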